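# The smoothness forced by the order of convergence of root-finding methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove converse theorems for the order of convergence. Let $X$ be a Banach space of $C^1$ functions on the real line that contains the test functions and is stable under cut-offs and affine changes of variable. If some deterministic method without memory has order $p>1$ on $X$ with $n$ linear evaluations, then every function in $X$ has an explicit Hölder–Zygmund smoothness. The exponent is sharp for all $n\ge2$ and $1<p\le2^{n-1}$. In particular, for $2\le k\le n$, the highest order on such a space when the $k$th derivative need not exist is exactly $2^{n-1}-2^{n-k}+1$. The Kung–Traub order $2^{n-1}$ is possible if and only if $X\subset C^{n-1,1}$. We also treat a single $C^1$ function with $f'\ne0$, locally uniformly in the right-hand side. The two-step Newton and Newton–Secant methods are cubic exactly when $f'$ is locally Lipschitz. Ostrowski's method has order four exactly when $f\in C^2$ and $(f'')^2$ is locally Lipschitz.

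*Keywords:* Nonlinear equation; Multipoint method; Order of convergence; Converse theorem

## 1. Introduction

We consider the computation of a simple root $x^*$ of a real equation

$$f(x)=0. \tag{1.1}$$

From a point $x$, Newton's method produces

$$y=x-\frac{f(x)}{f'(x)}. \tag{1.2}$$

With the additional value $f(y)$, one can form the two-step Newton method (see [10])

$$x^+=x-\frac{f(x)+f(y)}{f'(x)}, \tag{1.3}$$

the Newton–Secant method (see [10])

$$x^+=x-\frac{f(x)^2}{(f(x)-f(y))f'(x)}, \tag{1.4}$$

and Ostrowski's method (see [9])

$$x^+=x-\frac{f(x)}{f'(x)}\,\frac{f(x)-f(y)}{f(x)-2f(y)}. \tag{1.5}$$

For smooth $f$, their orders are three, three and four. Kung and Traub [8] reached order $2^{n-1}$ with $n$ evaluations by the scheme

$$x_0=x,\qquad x_1=x_0+f(x_0),\qquad x_k=q_k(0)\quad(2\le k\le n),\qquad x^+=x_n. \tag{1.6}$$

Here $q_k$ is the polynomial of degree less than $k$ with $q_k(f(x_j))=x_j$ for $j<k$, and the scheme stops if it hits a root. Their conjecture that this order is maximal was recently proved by Colbrook [4]; see [3] for systems.

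Zheng, Bai and Liu [13] proved that (1.3) and (1.4) converge cubically when $f'$ is merely Lipschitz, and they stressed that $f''$ need not exist. A large literature has the same aim of removing derivatives from the hypotheses (see [1,6]). We ask how far this can go: which smoothness is *necessary* for a given order at a given cost?

The convergence theorems just cited give sufficient conditions. The optimality results in [2–4,12,14] fix the class of functions in advance. Here both the method and the class are unknown, and the smoothness is the conclusion. This is the viewpoint of Bernstein's inverse theorems in approximation theory [5] and of maxisets in statistics [7].

**Definition 1.1.** A Banach space $X$ is *admissible* if it is continuously embedded in the space $C_b^1(\mathbb R)$ of bounded functions with bounded continuous derivative, and

(a) $X$ contains $C_c^\infty(\mathbb R)$ and is closed under multiplication by its elements;

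(b) $f(a\,\cdot+b)\in X$ and $\|f(a\,\cdot+b)\|_X\le C_X\|f\|_X$ for $f\in X$, $1\le a\le2$ and $b\in\mathbb R$.

Examples are the Hölder spaces $C^{k,\theta}$ with $k\ge1$ and $0<\theta\le1$, their analogues for a general modulus of continuity, and the Sobolev and Besov spaces embedded in $C_b^1$. In $C^{k,\theta}$, the derivatives up to order $k$ are understood to be bounded. We write $\Lambda^s$ for the Hölder–Zygmund space. It equals $C^{k,\theta}$ when $s=k+\theta$ with $0<\theta<1$, and $\Lambda^k$ is slightly larger than $C^{k-1,1}$.

**Definition 1.2.** A *method with $n$ evaluations* on $X$ starts from a point $x$. It successively chooses $n$ bounded linear functionals on $X$, receives their values at $f$, and returns a number $M(f,x)$. Each choice, and the output, is an arbitrary function of $x$ and the values already received. The method has *order $p$ on $X$* if, for every $f\in X$ and every simple root $x^*$ of $f$,

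$$M(f,x)-x^*=O(|x-x^*|^p)\qquad(x\to x^*).$$

The constant and the neighborhood may depend on $f$ and $x^*$. The evaluations may be function values, values of the derivatives available in $X$, or integrals. The method may be designed for the particular space $X$.

For $s>1$, define

$$P_0(s)=P_1(s)=1,\qquad P_m(s)=2P_{m-1}(s)-\min\{1,(m-s)_+\}\quad(m\ge2), \tag{1.7}$$

where $a_+=\max\{a,0\}$. Throughout, $n\ge2$ is fixed, $w_n=1$, and $w_j=2^{n-1-j}$ for $j<n$. We have

**Lemma 1.1.** *For $m\ge1$,*

$$P_m(s)=\sum_{j<m}P_j(s)-(m-s)_+,\qquad P_n(s)=1+\sum_{j=2}^n w_j(\min\{j,s\}-1). \tag{1.8}$$

*The function $P_n$ maps $(1,n]$ increasingly onto $(1,2^{n-1}]$. It is linear between consecutive integers, and $P_n(k)=2^{n-1}-2^{n-k}+1$ for integers $2\le k\le n$.*

**Proof.** The first formula follows by induction, since $\min\{1,(m-s)_+\}=(m-s)_+-(m-1-s)_+$. Another induction shows that

$$b_m=d_m+\sum_{j\le l<m}b_l\quad(j\le m\le n)\qquad\Longrightarrow\qquad b_n=\sum_{m=j}^n w_md_m. \tag{1.9}$$

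Apply this with $j=2$ and $b_m=P_m(s)-1$. Finally, the slope of $P_n$ on $(k,k+1)$ is $\sum_{j>k}w_j=2^{n-k-1}$ for $1\le k<n$. □

In Section 2 we prove that order $P_n(s)$ on an admissible space $X$, with $1<s\le n$, forces $X\subset\Lambda^s$. In Section 3 we show that the exponent is sharp. In Section 4 we characterize the individual functions on which (1.3)–(1.5) keep their orders uniformly in the right-hand side.

## 2. Necessary smoothness for an arbitrary method

We construct equations that give the same answers to the method but have different roots, as in [2,12]. An adversary guided by Wronskians is the device of Colbrook [4]. We need a version in which the perturbations have different amplitudes and are only close to polynomials, and we prove it in full.

Let $g_0,\dots,g_n$ satisfy

$$\|g_j-z^j\|_{C^{n+1}[-1,1]}\le\delta, \tag{2.1}$$

and give their span $V$ any inner product. For a subspace $E\subset V$, let $W_E(z)$ be the absolute value of the Wronskian of an orthonormal basis of $E$. It does not depend on the basis.

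**Lemma 2.1.** *There are $\delta,c>0$, depending only on $n$, with the following property. Let $I=[z-r,z+r]\subset[-1,1]$ with $r>0$. Take at most $n$ pairs of subspaces $E_i'\subset E_i\subset V$, of dimensions $d_i-1\ge1$ and $d_i$. Suppose that the unit vectors of every $E_i$ are bounded by $B$ on $I$. Then some $z'\in I$ satisfies*

$$W_{E_i'}(z')\ge c\,r^{d_i-1}B^{-1}W_{E_i}(z)\qquad\text{for all } i. \tag{2.2}$$

**Proof.** Let $\Pi_n$ be the space of polynomials of degree at most $n$. Put $D=n(n+1)$ and fix a grid of $nD+1$ points in $[-1,1]$. The Wronskian of an $L^2[-1,1]$-orthonormal tuple in $\Pi_n$ is a nonzero polynomial of degree at most $D$. These tuples form compact sets. Hence there are $c_1,C_1>0$ such that each of these Wronskians has modulus at most $C_1/2$ on $[-1,1]$, and at least $2c_1$ at all but $D$ grid points.

For small $\delta$, the matrix of the $n$-jets of $g_0,\dots,g_n$ at $z$ has a uniformly bounded inverse. So there is $\psi_j\in V$ with the same $n$-jet at $z$ as $(\cdot-z)^j$ and with $|\psi_j^{(n+1)}|\le C\delta$. By Taylor's formula,

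$$\|r^{-j}\psi_j(z+rt)-t^j\|_{C^n[-1,1]}\le C\delta.$$

Thus every $L^2$-orthonormal tuple in the rescaled space $\{\psi(z+r\,\cdot):\psi\in V\}$ is $O(\delta)$-close in $C^n$ to an orthonormal tuple in $\Pi_n$. Fix $\delta$ so small that the bounds above hold for these tuples, with $C_1$ and $c_1$.

For a subspace $E$ of dimension $d$, let $\operatorname{vol}E$ be the $L^2$-volume spanned by the rescalings of an orthonormal basis of $E$. Then

$$W_E(z)\le C_1r^{-d(d-1)/2}\operatorname{vol}E,\qquad W_E(z+rt)\ge c_1r^{-d(d-1)/2}\operatorname{vol}E,$$

the latter at all but $D$ grid points $t$. Some grid point therefore serves all the $E_i'$ at once. Extending an orthonormal basis of $E_i'$ to $E_i$ gives $\operatorname{vol}E_i\le\sqrt2B\operatorname{vol}E_i'$. This proves (2.2). □

We fix this $\delta$, small enough that the Wronskian of $g_0,\dots,g_m$ at $0$ is also at least $1/2$ for each $m\le n$.

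**Lemma 2.2.** *Assume (2.1). Let $\sigma_0=\sigma_1=1$ and $0<\sigma_j\le1$. Let $\varphi\in C^1[-1,1]$ satisfy $\varphi(0)=0$ and $1/2\le\varphi'\le2$. If $0<\varepsilon\le\varepsilon_0(n)$, then each function*

$$\varphi_t=\varphi+\sum_{j=0}^n t_j\sigma_jg_j,\qquad t\in\mathbb R^{n+1},\quad |t|\le\varepsilon,$$

*has a unique zero $z(t)$, and $|z(t)|\le1/4$. For every adaptive choice of $n$ affine functions of $t$, there are $t,t'$ in this ball that give the same answers and satisfy*

$$|z(t)-z(t')|\ge c\prod_{j=2}^n\sigma_j^{w_j}, \tag{2.3}$$

*where $c>0$ depends only on $n$ and $\varepsilon$.*

**Proof.** Choose $\varepsilon_0$ so that $\varphi_t-\varphi$ and its derivative are bounded by $1/8$. Then $1/4\le\varphi_t'\le3$, and the first assertion follows.

Identify $V$ with $\mathbb R^{n+1}$ by declaring the functions $\sigma_jg_j$ orthonormal. Unit vectors of $V$ are then Lipschitz with a constant depending only on $n$. Put $\eta=\varepsilon/(n+1)$. For $k=0,\dots,n$ we construct

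- a parameter $t^k$ with $|t^k|\le k\eta$, and its zero $z_k=z(t^k)$;
- the common kernel $L_k$ of the linear parts of the first $k$ queries made for $t^k$;
- subspaces $E_k^m\subset L_k$ of dimension $m+1-k$, for $k\le m\le n$, with $W_{E_k^m}(z_k)>0$.

Start with $t^0=0$, $L_0=V$ and $E_0^m=\operatorname{span}\{g_0,\dots,g_m\}$. Then $W_{E_0^m}(0)\ge\sigma_0\cdots\sigma_m/2$.

At stage $k$, let $\ell_k$ be the maximum of $\psi(z_k)$ over the unit vectors $\psi\in L_k$, and let $\psi_k$ attain it. Since $E_k^k$ is one-dimensional,

$$\ell_k\ge W_{E_k^k}(z_k)>0. \tag{2.4}$$

For $t=t^k\pm\eta\psi_k$ we have $\varphi_t(z_k)=\pm\eta\ell_k$. As $t$ moves between these two parameters, $z(t)$ therefore covers

$$I_k=[z_k-\eta\ell_k/3,\ z_k+\eta\ell_k/3],$$

while the first $k$ answers do not change. By the Lipschitz bound, the unit vectors of $L_k$ are bounded by $C\ell_k$ on $I_k$.

Let $k<n$. The next query is the same for all these parameters, and it determines $L_{k+1}$. For each $m>k$, choose a hyperplane $E_{k+1}^m$ of $E_k^m$ contained in $L_{k+1}$. Lemma 2.1 gives $z_{k+1}\in I_k$ with

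$$W_{E_{k+1}^m}(z_{k+1})\ge c\,\ell_k^{\,m-k-1}W_{E_k^m}(z_k)\qquad(k<m\le n).$$

Choose $t^{k+1}$ on the segment so that $z(t^{k+1})=z_{k+1}$. This completes the construction.

By (2.4), we obtain

$$\ell_m\ge c\,\sigma_0\cdots\sigma_m\prod_{k<m}\ell_k^{\,m-k-1}\qquad(0\le m\le n).$$

The numbers defined by $\lambda_m=\sigma_m\lambda_0\cdots\lambda_{m-1}$ satisfy this relation with equality and $c=1$. All exponents are nonnegative, so $\ell_n\ge c'\lambda_n$ by induction. Applying (1.9) to the logarithms gives $\lambda_n=\prod_{j\ge2}\sigma_j^{w_j}$. Now take $t=t^n$ and $t'=t^n+\eta\psi_n$. □

The next lemma shows that one rough function in $X$ supplies all the required perturbations, with unusually large amplitudes.

**Lemma 2.3.** *Let $X$ be admissible, $1<s\le n$ and $\xi\in\mathbb R$. Suppose that $X\not\subset\Lambda^s$, or that $s=n$ and $X\not\subset C^{n-1,1}$. Then there are a constant $C$, a sequence $h\to0$, and $g_j,\sigma_j$ as in Lemma 2.2, depending on $h$, such that*

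$$h^{1-P_n(s)}\prod_{j=2}^n\sigma_j^{w_j}\to\infty. \tag{2.5}$$

*Moreover, for each such $h$ and each $\tau>0$, there are $G_0,\dots,G_n\in X$ with*

$$\|G_j\|_X\le C,\qquad |h^{-1}G_j(\xi+hz)-\sigma_jg_j(z)|\le\tau\quad(|z|\le1). \tag{2.6}$$

**Proof.** Fix $\chi\in C_c^\infty$ equal to $1$ near $\xi$. For $j<s$, take $g_j=z^j$, with

$$G_0=h\chi,\quad\sigma_0=1,\qquad G_j(x)=\chi(x)(x-\xi)^j,\quad\sigma_j=h^{j-1}\quad(1\le j<s).$$

By (1.8), it suffices to treat the indices $s\le j\le n$ so that $\sigma_j/h^{s-1}\to\infty$.

We use one observation. If $u\in X$ and $\phi\in L^1$, then $u*\phi$ is a uniform limit of finite combinations of translates of $u$, whose coefficients have absolute sum at most $\|\phi\|_1$. These combinations have $X$-norm at most $C_X\|\phi\|_1\|u\|_X$.

*Case 1: some $u\in X$ is not in $\Lambda^s$.* Let $\phi$ be a real Littlewood–Paley kernel whose Fourier transform is supported in $1/2\le|\omega|\le2$, and put $\phi_h=h^{-1}\phi(\cdot/h)$. A bounded function $u$ belongs to $\Lambda^s$ if and only if $\|u*\phi_h\|_\infty=O(h^s)$ for $h=2^{-i}\to0$ (see [11]). Hence $A_h=\|u*\phi_h\|_\infty$ satisfies $A_h/h^s\to\infty$ along a sequence.

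Choose $b_h$ so that

$$v_h(z)=A_h^{-1}(u*\phi_h)(b_h+hz)$$

satisfies $|v_h(0)|\ge1/2$. Bernstein's inequality gives $\|v_h^{(m)}\|_\infty\le2^m$ for all $m$. A subsequence therefore converges locally uniformly, with all derivatives, to a nonzero entire function $v$ that is bounded on $\mathbb R$. The spectrum of $v$ avoids $0$, so $v$ is not constant. Being bounded, it is not a polynomial.

The closed span in $C^{n+1}[-1,1]$ of the functions $v(az+b)$, with $1\le a\le2$ and $b\in\mathbb R$, contains every monomial. Indeed, let a bounded functional $\nu$ annihilate this span. Then the entire function

$$a\mapsto\nu(v(a\,\cdot+b))=\sum_{m\ge0}\frac{a^m}{m!}v^{(m)}(b)\,\nu(z^m)$$

vanishes for every $b$. No $v^{(m)}$ vanishes identically, so $\nu(z^m)=0$ for all $m$.

Consequently there are finitely many $c_{ij}$, $a_i\in[1,2]$ and $b_i$, independent of $h$, such that

$$g_j(z)=\sum_i c_{ij}v_h(a_iz+b_i)\qquad(s\le j\le n)$$

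satisfies (2.1) for all small $h$ in the subsequence. We have

$$A_h\,g_j\Big(\frac{x-\xi}{h}\Big)=\sum_i c_{ij}\,(u*\phi_h)\big(a_i(x-\xi)+b_h+hb_i\big).$$

By the observation and Definition 1.1(b), the right side is a uniform limit of elements of a ball of $X$ that does not depend on $h$. So (2.6) holds with $\sigma_j=\min\{1,A_h/h\}$, and $\sigma_j/h^{s-1}\to\infty$.

*Case 2: $s=n$, and some $u\in X$ lies in $\Lambda^n\setminus C^{n-1,1}$.* Only $j=n$ remains. Take a real Schwartz function $\phi$ of integral $1$ with spectrum in $[-1,1]$, and put $U=u*\phi_H$. The derivatives of $U$ up to order $n-1$ are bounded uniformly in $H$. Since $u^{(n-1)}$ is not Lipschitz, $\kappa=\|U^{(n)}\|_\infty\to\infty$ as $H\to0$.

Choose $b$ with $|U^{(n)}(b)|\ge\kappa/2$, and let $q$ be the Taylor polynomial of $U$ at $b$ of degree $n-1$. For $h=\delta'H$, put

$$g_n(z)=\frac{n!\,(U-q)(b+hz)}{h^nU^{(n)}(b)}.$$

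This function has the same $n$-jet at $0$ as $z^n$, and Bernstein's inequality gives $|g_n^{(n+1)}|\le2\,n!\,\delta'$. So (2.1) holds for a small fixed $\delta'$. Approximate the translate of $U$ as in the observation, and multiply the translate of $q$ by $\chi$. This gives (2.6) with $\sigma_n=\min\{1,\kappa h^{n-1}\}$. □

**Theorem 2.1.** *Let $X$ be admissible and $1<s\le n$. If some method with $n$ evaluations has order $P_n(s)$ on $X$, then*

$$X\subset\Lambda^s.$$

*For $s=n$, moreover, $X\subset C^{n-1,1}$. No method with $n$ evaluations has order greater than $2^{n-1}$ on $X$.*

**Proof.** Let $p=P_n(s)$ and suppose that the asserted inclusion fails. For an arbitrary method $M$, we construct a single $f\in X$ on which $M$ does not have order $p$.

Take $f_0\in C_c^\infty$ with $f_0(x)=x$ on $[-2,2]$. Let $\mathcal U$ be an open ball of $X$ around $f_0$, so small that $f-f_0$ and its derivative are bounded by $1/2$ for $f\in\mathcal U$. Each $f\in\mathcal U$ has a unique root $\zeta(f)$ in $[-2,2]$. This root is simple, lies in $[-1/2,1/2]$, and depends continuously on $f$.

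Let $\mathcal L$ be a finite-dimensional space of bounded functionals on $X$, and let $N_\xi$ be the space of elements of $X$ that vanish near $\xi$. Call $\xi$ *free for* $\mathcal L$ if no nonzero element of $\mathcal L$ annihilates $N_\xi$. Multiplication by cut-offs shows that nonzero functionals annihilating $N_\xi$ for distinct points $\xi$ are linearly independent. Hence all but finitely many points are free.

If $\xi$ is free, a basis $\mu_i$ of $\mathcal L$ has dual elements $\chi_i\in N_\xi$. The bounded operator $TG=G-\sum_i\mu_i(G)\chi_i$ then maps into the common kernel of $\mathcal L$. Also $TG=G$ on a neighborhood of $\xi$ that does not depend on $G$.

*Claim.* Let $f\in\mathcal U$, let $\xi=\zeta(f)$ be free for $\mathcal L$, and let $\rho>0$ and $N\ge1$. Then there are a point $x$ and $\tilde f\in\mathcal U$, within $\rho$ of $f$ and agreeing with $f$ on $\mathcal L$, such that

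$$0<|x-\zeta(\tilde f)|<1/N,\qquad |M(\tilde f,x)-\zeta(\tilde f)|>N|x-\zeta(\tilde f)|^p. \tag{2.7}$$

In addition, $\zeta(\tilde f)$ is free for the span of $\mathcal L$ and the functionals used to compute $M(\tilde f,x)$.

To prove the claim, apply Lemma 2.3 and consider

$$f_t=f+\sum_{j=0}^n t_jTG_j,\qquad |t|\le\varepsilon.$$

Choose $\varepsilon\le\varepsilon_0$, independently of $h$ and $\tau$, so that all $f_t$ lie in $\mathcal U$ and within $\rho$ of $f$. Run $M$ from $x=\xi+h$. Its evaluations of $f_t$ are affine functions of $t$.

Apply Lemma 2.2 with $\varphi(z)=f(\xi+hz)/h$, and write $\lambda=\prod_{j\ge2}\sigma_j^{w_j}$. For small $h$, (2.6) gives

$$|\zeta(f_t)-\xi-hz(t)|\le C\tau h.$$

We take $\tau$ much smaller than $\min\{1,c\lambda\}$. On the segment between the two parameters supplied by Lemma 2.2, the method uses the same functionals and returns the same number. Meanwhile $\zeta(f_t)$ covers an interval of length at least $ch\lambda/2$.

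Some point of this interval is free for the enlarged space and lies at distance at least $ch\lambda/5$ from the output. Let $\tilde f$ be the corresponding $f_t$. Then $h/2\le|x-\zeta(\tilde f)|\le2h$. By (2.5), inequality (2.7) holds once $h$ is small. This proves the claim.

Starting from $f_0$ and $\mathcal L=\{0\}$, apply the claim for $N=1,2,\dots$, each time adding the functionals just used to $\mathcal L$. We obtain functions $f_N$ and starting points $x_N$. Choose the successive radii $\rho$ so small that $f_N$ converges in $X$ to some $f\in\mathcal U$, and that each strict inequality in (2.7) survives when $\zeta(f_N)$ is replaced by $\zeta(f)$.

The functionals used at stage $N$ take the same values at $f$ and at $f_N$. Hence $M(f,x_N)=M(f_N,x_N)$. Therefore $x_N\to\zeta(f)$ and

$$|M(f,x_N)-\zeta(f)|>N|x_N-\zeta(f)|^p\qquad\text{for all }N.$$

So $M$ does not have order $p$.

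Finally, let $p>2^{n-1}$. Use the polynomial perturbations from the start of the proof of Lemma 2.3 for all $j\le n$. Then $h^{1-p}\lambda=h^{2^{n-1}-p}\to\infty$, and the same argument applies. □

For evaluations of $f$ and its derivatives, the bound $2^{n-1}$ is Colbrook's theorem [4], which holds even for entire functions.

## 3. Sharpness, attained by (1.6)

Let $f$ be $C^1$ near a simple root $x^*$, and let $g$ be its local inverse. In (1.6), put $y_j=f(x_j)$ and $h=|y_0|$. We may assume that no $y_j$ with $j<n$ vanishes. The error at $0$ in interpolating a function $\psi$ at $y_0,\dots,y_{k-1}$ is

$$R_k\psi=(-1)^ky_0\cdots y_{k-1}\,\psi[y_0,\dots,y_{k-1},0].$$

Thus $x^*-x_k=R_kg$ for $k\ge2$.

**Lemma 3.1.** *For small $h$, scheme (1.6) is well defined, and*

$$|R_k\psi|\le C\|\psi^{(m)}\|_\infty\,|y_{k-m}\cdots y_{k-1}|\qquad(0\le m\le k,\ 2\le k\le n) \tag{3.1}$$

*for $\psi\in C^m$. The norm is taken on the convex hull of the nodes and $0$, an empty product is $1$, and $C$ does not depend on $h$ or $\psi$.*

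**Proof.** Write $z_0,\dots,z_k$ for $y_0,\dots,y_{k-1},0$. Suppose that

$$|z_b|\le C|z_a|,\qquad |z_a-z_b|\ge c|z_a|\qquad(a<b). \tag{3.2}$$

Then

$$|\psi[z_a,\dots,z_b]|\le\frac{C\|\psi^{(m)}\|_\infty}{|z_a\cdots z_{b-m-1}|}\qquad(b-a\ge m).$$

For $b-a=m$, this is the mean value theorem for divided differences. For larger $b-a$, it follows by induction from their recurrence and (3.2). The case $a=0$, $b=k$ is (3.1).

Condition (3.2) holds for $k=2$, because $y_1=y_0(1+f'(x^*)+o(1))$. If it holds for $k$, apply (3.1) with $m=1$ to $\psi(y)=g(y)-g'(0)y$. This gives $y_k=o(|y_{k-1}|)$, so (3.2) holds for $k+1$. □

Fix $1<s\le n$ and a large number $Q\ge2^n$.

**Lemma 3.2.** *Suppose that $Q$ is large enough in terms of $n$ and $s$. For every $\beta>0$, one can choose integers $0\le m_k\le k$ so that the sequence with $a_0=a_1=1$ and*

$$a_k=\min\Big\{\sum_{l<k}a_l-\frac{(k-s)_+}{Q},\ \ (s-m_k)\beta+\sum_{l=k-m_k}^{k-1}a_l\Big\}\qquad(2\le k\le n) \tag{3.3}$$

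*satisfies $a_n\ge P_n(s)$.*

**Proof.** If $\beta\le1$, take $m_k=k$. Then $a_k\ge\sum_{l<k}a_l-(k-s)_+$, and (1.8) applies.

If $2^{j-2}\le\beta\le2^{j-1}$ with $2\le j\le n$, take $m_k=(k-j)_+$. First omit the terms containing $1/Q$. Then $a_k=2^{k-1}$ for $1\le k<j$. Applying (1.9) to $a_k-\beta$ gives

$$a_n=\beta+\sum_{k=j}^n w_k\min\{2^{j-1}+(k-j-1)\beta,\ (s-1)\beta\}. \tag{3.4}$$

This is concave in $\beta$. By (1.8), its values at the two endpoints are $2^{j-2}P_{n-j+2}(s)$ and $2^{j-1}P_{n-j+1}(s)$. If $\beta>2^{n-1}$, take $m_k=0$, which gives $a_n=2^{n-1}$. By (1.7), we conclude that

$$a_n\ge2P_{n-1}(s)=P_n(s)+\min\{1,n-s\}\qquad(\beta\ge2).$$

The omitted terms vanish if $s=n$. Otherwise they change $a_n$ by at most $C_n/Q$. This proves the lemma for $\beta\ge2$.

For $1\le\beta\le2$ we have $j=2$, and (3.4) is exact once $(k-s)_+/Q$ is subtracted from the first entry of each minimum. The resulting function is still concave. It equals $P_n(s)$ at $\beta=1$, and it is at least $P_n(s)$ at $\beta=2$. □

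We now define a space whose elements are rough only at a sparse sequence of scales. Let $r_0=1/4$ and $r_{i+1}=r_i^{Q^2}$. Let $X_{n,s}$ consist of the bounded continuous functions for which

$$\|f\|=\sup_{i\ge0}\ \inf_{\phi\in C_b^n}\Big\{r_{i+1}^{-s}\|f-\phi\|_\infty+\max_{0\le m\le n}r_i^{(m-s)_+}\|\phi^{(m)}\|_\infty\Big\} \tag{3.5}$$

is finite.

**Theorem 3.1.** *Let $1<s\le n$. The space $X_{n,s}$ is admissible, and (1.6) has order $P_n(s)$ on it. It contains a function that lies in no $\Lambda^{s'}$ with $s'>s$. If $s$ is an integer, this function has no $s$th derivative at $0$.*

**Proof.** Each infimum in (3.5) is a norm equivalent to $\|\cdot\|_\infty$, so $X_{n,s}$ is complete. Properties (a) and (b) of Definition 1.1 follow from the product and chain rules.

Let $f\in X_{n,s}$, and let $f_i$ nearly attain the $i$th infimum. We use the Landau–Kolmogorov inequality

$$\|\psi^{(m)}\|_\infty\le C\big(r^{-m}\|\psi\|_\infty+r^{n-m}\|\psi^{(n)}\|_\infty\big)\qquad(0\le m\le n), \tag{3.6}$$

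valid on every interval of length at least $r$ (see [5]). It gives $\|f_i'-f_{i-1}'\|_\infty\le C\|f\|r_i^{s-1}$. Hence $f_i\to f$ in $C_b^1$, and the embedding in $C_b^1$ is continuous.

Let $x^*$ be a simple root of $f$. For large $i$, the local inverses $g_i$ of $f_i$ exist on a fixed interval around $0$, and

$$\|g-g_i\|_\infty\le Cr_{i+1}^s,\qquad \|g_i^{(m)}\|_\infty\le Cr_i^{-(m-s)_+}\quad(m\le n).$$

For the second bound, note that $g_i^{(m)}$ is a sum of constant multiples of products $\prod_l f_i^{(m_l)}$, divided by powers of $f_i'$. In each product $m_l\ge2$ and $\sum_l(m_l-1)=m-1$. These relations imply $\sum_l(m_l-s)_+\le(m-s)_+$.

By (3.6), $\|(g_i-g_{i-1})^{(m)}\|_\infty\le Cr_i^{s-m}$. For small $h$, choose $i$ so that $r_i=h^\beta$ with $1/Q\le\beta<Q$. Then $r_{i-1}\ge h^{1/Q}$ and $r_{i+1}\le h^Q$. Apply Lemma 3.1 to the three parts of

$$g=g_{i-1}+(g_i-g_{i-1})+(g-g_i),$$

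with $m=k$, $m=m_k$ and $m=0$, respectively. We obtain

$$|y_k|\le C\Big(h^{-(k-s)_+/Q}|y_0\cdots y_{k-1}|+h^{(s-m_k)\beta}|y_{k-m_k}\cdots y_{k-1}|+h^Q\Big).$$

Since $a_k\le2^{k-1}\le Q$, induction gives $|y_k|\le Ch^{a_k}$, with $C$ independent of $h$ and $\beta$. Lemma 3.2 yields the order $P_n(s)$.

Finally, take a nonzero $\chi\in C_c^\infty(1,2)$ and put

$$u(x)=\sum_{i\ge0}r_i^s\,\chi(x/r_i).$$

The terms have disjoint supports, so the partial sums show that $u\in X_{n,s}$. The function $u$ vanishes for $x\le0$ but is not $o(|x|^s)$ at $0$. Hence no polynomial approximates it to $o(|x|^s)$ there. This proves the last two assertions. □

**Theorem 3.2.** *Consider methods with $n$ evaluations on admissible spaces.*

(a) *Let $2\le k\le n$. The highest order possible on a space containing a function that is not $k$ times differentiable is exactly*

$$2^{n-1}-2^{n-k}+1.$$

(b) *Let $0<\theta\le1$. Some method has order $2^{n-1}-1+\theta$ on $X$ if and only if $X\subset C^{n-1,\theta}$. In that case (1.6) has this order.*

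**Proof.** (a) The order $P_n(k)$ is attained by Theorem 3.1. If $k<n$, a higher order implies $X\subset\Lambda^s\subset C^k$ for some $s>k$, by Theorem 2.1. If $k=n$, no higher order exists.

(b) Necessity is Theorem 2.1 with $s=n-1+\theta$. Conversely, let $f\in C^{n-1,\theta}$, so that $g$ is locally of the same class. Lemma 3.1 with $m=k$ gives $|y_k|\le Ch^{2^{k-1}}$ for $1\le k<n$. Now subtract from $g$ its Taylor polynomial of degree $n-1$ at $0$, and use $k=n$, $m=n-1$:

$$|x_n-x^*|\le Ch^\theta|y_1\cdots y_{n-1}|\le Ch^{2^{n-1}-1+\theta}.\qquad\square$$

## 4. Converse theorems for (1.3)–(1.5)

An arbitrary method could be tailored to one function, so Theorem 2.1 has to concern classes. For the specific schemes (1.3)–(1.5), a single function can be treated.

Let $f\in C^1(D)$ with $f'\ne0$ on an open interval $D$. A scheme has *uniform order $p$ for $f$* if each point of $D$ has a neighborhood $U$ and a constant $C$ such that

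$$|x^+-z|\le C|x-z|^p\qquad(x,z\in U,\ x\ne z).$$

Here $x^+$ is the result of one step from $x$ for the equation $f(\cdot)-f(z)=0$. All estimates below are locally uniform in $x$. We treat $z>x$; the other case follows by reflection.

Put

$$\varphi(t)=\frac{f(x+t)-f(x)}{f'(x)},\qquad c=\varphi(z-x)>0.$$

The Newton point is $x+c$. For (1.3), (1.4) and (1.5), the step $x^+-x$ is, respectively,

$$2c-\varphi(c),\qquad \frac{c^2}{\varphi(c)},\qquad \frac{c\,\varphi(c)}{2\varphi(c)-c}.$$

Attach to the three schemes the numbers $q=0,1,2$ and the functions $\Theta(t)=t,\ \log t,\ -1/t$. Then $\Theta'(t)=t^{-q}$, and all three schemes read

$$\Theta(x^+-x)=2\Theta(c)-\Theta(\varphi(c)). \tag{4.1}$$

Define

$$v(c)=\Theta(\varphi(c))-\Theta(c),\qquad e(c)=\Theta(z-x)-\Theta(x^+-x),$$

$$\omega(c)=\sup_{0<t\le2c}\big|\varphi'(t)(t/\varphi(t))^q-1\big|.$$

As $c\to0$ we have $\omega(c)\to0$, and the numbers $\varphi(c)$, $z-x$ and $x^+-x$ are all $c(1+o(1))$. Hence

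$$|v(c)|\asymp c^{-q}|\varphi(c)-c|,\qquad |e(c)|\asymp c^{-q}|x^+-z|. \tag{4.2}$$

**Lemma 4.1.** *For small $c>0$, we have $|e(c)|\le C\omega(c)|v(c)|$, and there is a $C^1$ function $E$ with*

$$E'(c)=c^{-q}e(c),\qquad 2E(c)=v(c)^2\big(1+O(\omega(c))\big). \tag{4.3}$$

**Proof.** Let $\Phi=\Theta\circ\varphi\circ\Theta^{-1}$, $\xi=\Theta(c)$ and $\xi_-=\Phi^{-1}(\xi)=\Theta(z-x)$. Between $\xi_-$ and $\xi$ we have $|\Phi'-1|\le\omega(c)$. Therefore

$$v=\Phi(\xi)-\Phi(\xi_-)=(\xi-\xi_-)(1+O(\omega)).$$

By (4.1), $e=v-(\xi-\xi_-)$, which gives the first assertion. Now take the defect in Young's inequality,

$$E=\int_{\xi_-}^{\xi}(\Phi(t)-\xi)\,dt.$$

The integrand is $(t-\xi_-)(1+O(\omega))$, which gives the second formula in (4.3). The integrand vanishes at $\xi_-$, so $dE/d\xi=v-(\xi-\xi_-)=e$. □

**Theorem 4.1.** *Let $f\in C^1(D)$ with $f'\ne0$, and let $0<\theta\le1$.*

(a) *Each of (1.3) and (1.4) has uniform order $1+2\theta$ for $f$ if and only if $f'$ is locally Hölder continuous with exponent $\theta$.*

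(b) *Scheme (1.5) has uniform order four for $f$ if and only if $f\in C^2(D)$ and $(f'')^2$ is locally Lipschitz.*

**Proof.** (a) If $f'$ is Hölder continuous with exponent $\theta$, then $\omega=O(c^\theta)$ and $\varphi(c)-c=O(c^{1+\theta})$. Lemma 4.1 and (4.2) give the order.

Conversely, the order gives $E'=O(c^{1+2\theta-2q})$. Since $q\le1$, we have $v\to0$ and so $E(0+)=0$. Integration gives $E=O(c^{2+2\theta-2q})$, and hence $\varphi(c)-c=O(c^{1+\theta})$. That is,

$$f(x')-f(x)-f'(x)(x'-x)=O(|x'-x|^{1+\theta}).$$

Adding the same relation with $x$ and $x'$ exchanged proves the Hölder condition.

(b) Let $S(a)=a|a|$. We use

$$\tfrac12|a-b|(|a|+|b|)\le|S(a)-S(b)|\le|a-b|(|a|+|b|). \tag{4.4}$$

It follows that, for $d>0$,

$$S(a)-S(b)=O(d)\quad\Longleftrightarrow\quad a-b=O\Big(\frac{d}{|b|+\sqrt d}\Big). \tag{4.5}$$

Suppose that (1.5) has uniform order four. Then $E'=O(1)$. Integrating from a fixed small value of $c$ shows that $E$ is bounded. Thus $\varphi(c)-c=O(c^2)$. As in (a), $f'$ is locally Lipschitz, and so $\omega=O(c)$. Put

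$$a(x,c)=\frac{f(x+c)-f(x)-f'(x)c}{c^2}.$$

By (4.3), $2f'(x)^2E(c)=a(x,c)^2+O(c)$. Hence $|a(x,c)^2-a(x,c')^2|\le Cc$ for $0<c'<c$. If the two values have opposite signs, then $a(x,\cdot)$ vanishes between $c'$ and $c$, and both squares are $O(c)$. In all cases,

$$|S(a(x,c))-S(a(x,c'))|\le Cc.$$

So $a(\cdot,c)$ converges locally uniformly, as $c\downarrow0$, to a continuous function $A$. It also converges to $f''/2$ in distributions. Therefore $f\in C^2$, $f''=2A$, and $S(a(x,c))-S(A(x))=O(c)$.

The divided difference $B=f[x+d,x+2d,x+3d]$ has the two expressions

$$B=\tfrac92a(x,3d)-4a(x,2d)+\tfrac12a(x,d)=2a(x+d,2d)-a(x+d,d).$$

In each of them the coefficients sum to $1$. By (4.5), both $S(B)-S(A(x))$ and $S(B)-S(A(x+d))$ are $O(d)$. Thus $S(f'')$, and with it $(f'')^2$, is locally Lipschitz.

Conversely, let $f''$ be continuous and $(f'')^2$ locally Lipschitz. The same sign argument shows that $S(f'')$ is locally Lipschitz. On $[x,x+2c]$, let $m$ be the maximum of $|f''|$ and $\Delta$ the oscillation of $f''$. By (4.4), $m\Delta=O(c)$.

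Write $\varphi(t)=t+at^2$ and $\varphi'(t)=1+2bt$, where $a$ and $b$ are averages of $\varphi''/2$ over $[0,t]$. Then

$$\varphi'(t)\frac{t^2}{\varphi(t)^2}-1=\frac{2(b-a)t-a^2t^2}{(1+at)^2}.$$

So $\omega=O(c\Delta+c^2)$, while $v=O(m)$. Lemma 4.1 gives $e=O(c^2)$, and (4.2) gives $x^+-z=O(c^4)$. □

Scheme (1.3) and the notion of uniform order also make sense for systems.

**Theorem 4.2.** *Let $F$ be a $C^1$ map from an open subset of a real Hilbert space into that space. Suppose that each $F'(x)$ is self-adjoint, positive and boundedly invertible. For $0<\theta\le1$, scheme (1.3) has uniform order $1+2\theta$ for $F$ if and only if $F'$ is locally Hölder continuous with exponent $\theta$.*

**Proof.** Let $[a,b]$ be the mean of $F'$ on the segment from $a$ to $b$. Sufficiency follows from the standard identity

$$x^+-z=\big(I-F'(x)^{-1}[y,z]\big)\big(I-F'(x)^{-1}[x,z]\big)(x-z).$$

For necessity, write locally $F=\nabla J$ with $J$ strongly convex. Fix $x$. Regard the root $z=F^{-1}(c)$, the Newton point $y$ and $x^+$ as functions of the right-hand side $c$. Put

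$$E(c)=J(y)-J(z)-\langle c,y-z\rangle.$$

Since $dy/dc=F'(x)^{-1}$ is self-adjoint,

$$\nabla E(c)=F'(x)^{-1}(F(y)-c)-(y-z)=z-x^+.$$

Also $E(F(x))=0$. Integration along a segment gives $E(c)=O(\|z-x\|^{2+2\theta})$. By strong convexity, $\|y-z\|=O(\|z-x\|^{1+\theta})$. Hence

$$R(x,z):=F(z)-F(x)-F'(x)(z-x)=F'(x)(y-z)=O(\|z-x\|^{1+\theta}).$$

Finally, $(F'(z)-F'(x))w=R(x,z+w)-R(x,z)-R(z,z+w)$. Taking $\|w\|=\|z-x\|$ proves the Hölder condition. □

**Remark.** Some structural assumption is needed in Theorem 4.2. For $F(u,v)=(u,v+g(u))$, scheme (1.3) finds the root in one step for every $g\in C^1$.

## 5. Examples

Table 1 lists the values given by Theorem 3.2(a). The diagonal contains the Kung–Traub orders. The entry $3$ is attained by (1.3) and (1.4) on $C^{1,1}$, which is the setting of [13]. Any higher order with three evaluations forces a continuous second derivative throughout the space.

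**Table 1.** Highest order with $n$ evaluations on an admissible space in which $f^{(k)}$ need not exist

| | $n=2$ | $n=3$ | $n=4$ | $n=5$ | $n=6$ |
|---|---|---|---|---|---|
| $k=2$ | 2 | 3 | 5 | 9 | 17 |
| $k=3$ | | 4 | 7 | 13 | 25 |
| $k=4$ | | | 8 | 15 | 29 |
| $k=5$ | | | | 16 | 31 |
| $k=6$ | | | | | 32 |

**Example 5.1.** The function $f(x)=x^3\sin(1/x)+2\sin x$ is Example 4.1 of [13]. Since $f'(x)-f'(0)=O(|x|)$, schemes (1.3) and (1.4) have order at least three at the root $0$. However, $f'$ contains the term $-x\cos(1/x)$. Near $0$ it is therefore Hölder continuous with exponent $1/2$ and with no larger exponent. By Theorem 4.1(a), the best uniform order of both schemes near $0$ is exactly two.

**Example 5.2.** For $f(x)=x+|x|^{5/2}$, the function $(f'')^2$ is a multiple of $|x|$. So Ostrowski's method has uniform order four near $0$, although $f'''$ is unbounded. For $f(x)+x^2$, the square of the second derivative is not Lipschitz, and uniform order four is lost. The class in Theorem 4.1(b) is thus not linear, which reconciles it with Theorem 3.2(b).

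**Example 5.3.** The Sobolev space $H^3(\mathbb R)$ is admissible. It is contained in $C^{2,1/2}$ and in no $C^{2,\theta}$ with $\theta>1/2$. By Theorem 3.2(b), the highest order on it with three evaluations is $7/2$.

## 6. Conclusions

For scalar equations and deterministic methods without memory, Theorems 2.1 and 3.1 give the exact smoothness exponent that each order forces on an admissible space. In particular, no hypothesis of this kind can yield the Kung–Traub order unless it implies that $f^{(n-1)}$ is Lipschitz.

Two restrictions should be kept in mind. For orders at most $2^{n-1}-1$, the exponent is necessary and cannot be raised, but we do not claim that it is sufficient on every space. Hypotheses imposed only at the root, as in Example 5.1, are not translation invariant and are not covered by Theorem 2.1.
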